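# On the limits of the block maxima method: lower bounds for PWM estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and de Haan [*Ann. Statist.* (2015) **43** 276–298] showed that the probability weighted moment (PWM) estimator of the extreme value index $\gamma$, computed from the maxima of $k$ blocks of $m$ i.i.d. observations, has error of order $k^{-1/2}$ if $\gamma<1/2$ and the blocks are long enough. We determine how far each of these restrictions can be relaxed by an arbitrary function of the sample PWMs of orders $0,\dots,R$.

For $\gamma$ in a compact subinterval of $(-\infty,1/2)$, under a von Mises bound with second-order parameter $\rho<0$, and with $m,k\to\infty$ and $\log k=o(m)$, the minimax error has order
$$\max\{k^{-1/2},\ n^{\rho/(1-2\rho)},\ (mR^2)^{\rho}\},\qquad n=mk,$$
for any sequence $2\le R<k$. Thus moments up to order $R$ can stand in for blocks $R^2$ times longer, and for no longer ones. A corresponding result holds for high quantiles when $0<\gamma<1/2$.

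For fixed $R\ge2$, long blocks and unknown location and scale, we find the best order of the error for every real $\gamma$. It is $k^{-1/2}$ if and only if $\gamma<R-3/2$, polynomial for $\gamma<R-1$ and logarithmic for $R-1\le\gamma\le R$. For $\gamma>R$ no function of these moments is uniformly consistent.

## 1. Introduction

In the *block maxima* (BM) method, a record of length $n$ is cut into $k$ blocks of length $m$, and a generalized extreme value (GEV) distribution is fitted to the $k$ maxima. In hydrology and climatology the maxima are usually reduced once more, to a few *probability weighted moments* $\beta_0,\dots,\beta_R$ or, equivalently, to the first $R+1$ L-moments [Hosking (1990)]. The standard estimator of Hosking, Wallis and Wood (1985) has $R=2$.

Ferreira and de Haan (2015) justified this procedure without assuming that the maxima are exactly GEV. Their asymptotic normality theorem has two main restrictions:

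- The blocks must be long: $\sqrt k\,A(m)$ has to stay bounded, where $A$ measures the distance of the tail from the GEV model. Yet, as they point out, the block size is often hard to change.
- The tail must not be too heavy: $\gamma<1/2$.

Several remedies have been proposed. Wang (1997) uses moments of higher order to reduce the influence of small maxima. The trimmed L-moments of Elamir and Seheult (2003) tolerate heavier tails, and their sample versions are linear combinations of ordinary ones [see Hosking (2007)]. Diebolt et al. (2008) pass to nonpolynomial weights. Alvarez, Chiann and Morettin (2022) obtain efficiency in correctly specified parametric models by letting the number of L-moments grow. Maximum likelihood is treated by Dombry and Ferreira (2019), and Bücher and Zhou (2021) review the comparison with the *peaks-over-threshold* (POT) method.

These papers analyse particular estimators. The lower bounds of Hall and Welsh (1984) and Drees (1998, 2001) apply to all estimators, but they concern the complete sample, so they do not detect what is lost in the reduction to moments. We know of no earlier bound that does.

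We prove such bounds for all measurable functions of $(\beta_0,\dots,\beta_R)$, and give estimators that attain them. In the setting described in the abstract, the answer for the first restriction is that the bias can be lowered from the level of block size $m$ to that of block size $mR^2$, and no further. The answer for the second is that each additional moment extends the range of the rate $\sqrt k$ by exactly one unit. In particular, when $R=2$, both restrictions of Ferreira and de Haan are necessary for a uniform rate $\sqrt k$, however the three moments are used.

The main step is to show that two distributions with different indices can give almost the same *law* to the vector of sample moments. Equal expectations are not enough for this, because the estimator is arbitrary, the dimension grows and $k$ may be very large. We obtain a total variation bound that involves neither $R$ nor $k$.

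Some of the tools are borrowed. Moment matching is a familiar source of lower bounds [Lepski, Nemirovski and Spokoiny (1999)]. The fact that polynomials of degree $R$ resolve the scale $R^{-2}$ at the end of an interval is classical, and is used for entropy estimation by Wu and Yang (2016). Lemma 4.1 is a weighted Marcinkiewicz-type inequality [cf. Mastroianni and Totik (2000)], and the conditioning in Lemma 4.2 is a form of the stratification method [Davydov, Lifshits and Smorodina (1998)].

Section 2 states the results. Section 3 compares the rates with those of other methods, and Section 4 contains the proofs. The observations are i.i.d. throughout.

## 2. The lower bounds and the estimators

Let $Y_1\ge\dots\ge Y_k$ be the ordered maxima of $k$ disjoint blocks of $m$ independent observations with distribution function $F$, and let $n=mk$. The sample PWMs are
$$\beta_r=\frac1k\sum_{j=1}^k\frac{(k-j)_r}{(k-1)_r}\,Y_j,\qquad 0\le r<k,$$
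where $(x)_r=x(x-1)\cdots(x-r+1)$. Knowing $\beta_0,\dots,\beta_R$ is the same as knowing $\sum_jp(j/k)Y_j$ for all polynomials $p$ of degree at most $R$.

Let $\mathcal E_R$ be the set of all measurable functions of $(\beta_0,\dots,\beta_R)$. They may depend on $m$, $k$ and the constants of the model. Put $V=(-1/\log F)^{\leftarrow}$, and fix $C>0$ and $\rho<0$.

**Condition 2.1** (Von Mises bound). On $[1,\infty)$ the function $V$ is twice continuously differentiable with $V'>0$, and for some $\gamma=\gamma(F)$
$$A(t):=\frac{tV''(t)}{V'(t)}+1-\gamma\qquad\text{satisfies}\qquad |A(t)|\le Ct^\rho .$$

Write $\mathcal F(I)$ for the class of such $F$ with $\gamma(F)\in I$. GEV distributions have $A=0$. If $A$ has eventually constant sign and $|A|$ is regularly varying, then the second-order condition of Ferreira and de Haan holds with this $A$ [de Haan and Ferreira (2006), Theorem 2.3.12].

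### 2.1. The block size

Our lower bound rests on the following example.

**Theorem 2.1.** *Let $\gamma<1/2$, $\gamma\ne0$. There is a constant $C_0$, depending only on $\gamma$, with the following property. For all $m\ge1$, $R\ge2$ and $0<\delta\le1/C_0$, there exist a GEV distribution $F_0$ with index $\gamma$ and a distribution $F_1$ with index $\gamma+\delta$ such that:*

1. *the function $A$ of $F_1$ satisfies $|A|\le C_0\delta$, and $A(t)=0$ for $t\ge C_0mR^2$;*
2. *for every $k\ge C_0R^2$, the laws of $(\beta_0,\dots,\beta_R)$ under $F_0$ and $F_1$ have the same mean and are at total variation distance at most $C_0\sqrt\delta$.*

Define
$$m_*=n^{1/(1-2\rho)},\qquad m_R=\max\{m,\min(mR^2,m_*)\}.$$
Here $m_*$ is the block size that balances bias and standard deviation, and $m_R$ is the point of $[m,mR^2]$ nearest to it. The rate will be
$$\varepsilon_n=\max\{(m_R/n)^{1/2},\,m_R^\rho\}=\max\{k^{-1/2},\ n^{\rho/(1-2\rho)},\ (mR^2)^\rho\}.\tag{1}$$

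To define the estimator, let $I$ be a compact interval and fix an integer $\kappa\ge5+|\rho|+\max_I|\gamma|$. Put
$$\nu=\min\{1+\lfloor(R-2)/\kappa\rfloor,\ \lfloor(m_R/m)^{1/2}\rfloor\}.$$
The Fejér kernel
$$\Phi(s)=\Big(\frac{\sin(\nu\theta/2)}{\nu\sin(\theta/2)}\Big)^2,\qquad s=\sin^2(\theta/2),$$
is a polynomial of degree $\nu-1$ in $s$. For $i=0,1,2$ let
$$P_i(s)=s^i(1-s)\Phi(s)^\kappa,\qquad \hat M_i=\sum_{j=1}^k\Big\{P_i\Big(\frac jk\Big)-P_i\Big(\frac{j-1}k\Big)\Big\}Y_j .$$
Since $\deg P_i\le R+1$, each $\hat M_i$ is a linear combination of $\beta_0,\dots,\beta_R$. For $i=1,2$ and $g<1$ put
$$M_i(g)=\int_0^\infty P_i(1-e^{-u})\,u^{-g-1}\,du .$$
Let $\hat\gamma_R$ be the point $g\in I$ at which $\log\{M_1(g)/M_2(g)\}$ is nearest to $\log(\hat M_1/\hat M_2)$. For $\nu=1$, the weights agree up to $O(1/k)$ with those of Hosking, Wallis and Wood (1985). Here and below, an estimator is given an arbitrary value when its definition does not apply.

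**Theorem 2.2.** *Let $I\subset(-\infty,1/2)$ be a compact interval with nonempty interior. Let $m,k\to\infty$ with $\log k=o(m)$, and let $2\le R=R_n<k$.*

1. *There is $c>0$, depending only on $I$, $C$ and $\rho$, such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\gamma\in\mathcal E_R}\ \sup_{F\in\mathcal F(I)}P_F\big(|\hat\gamma-\gamma(F)|\ge c\,\varepsilon_n\big)\ge\frac14 .$$
2. *Uniformly in $F\in\mathcal F(I)$, $\ \hat\gamma_R-\gamma(F)=O_P(\varepsilon_n)$.*

**Remark 2.1.** The first two terms on the right of (1) are the parametric rate and the rate of Hall and Welsh (1984). The third is the cost of the reduction to moments. The assumption $\log k=o(m)$ is used only in part 2, to keep the maxima out of the region where Condition 2.1 says nothing about $F$.

**Remark 2.2.** The lower bound persists if $F$ must also satisfy the second-order condition of Ferreira and de Haan with parameter $\rho$. For each $n$, add a small multiple of $t^\rho$ to the functions $A$ used in the proof. By Scheffé's lemma, this changes the law of the sample as little as we wish.

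### 2.2. High quantiles

Let $x_n=F^\leftarrow(1-p_n)$ and $u_n=-m\log(1-p_n)$. With
$$M_0(g;v)=\int_0^\infty\big\{P_0(1-e^{-u})-1_{\{u<v\}}\big\}u^{-g-1}\,du,$$
estimate $x_n$ by
$$\hat x_R=\frac{\hat M_1}{M_1(\hat\gamma_R)}\,M_0(\hat\gamma_R;u_n)-\hat M_0 .$$

**Theorem 2.3.** *Assume the conditions of Theorem 2.2 with $I\subset(0,1/2)$. Put $\Lambda_n=-\log(m_Rp_n)$, and suppose that $\Lambda_n\to\infty$ and $\varepsilon_n\Lambda_n\to0$. Then for some $c>0$*
$$\liminf_{n\to\infty}\ \inf_{\hat x\in\mathcal E_R}\ \sup_{F\in\mathcal F(I)}P_F\Big(\frac{|\hat x-x_n|}{x_n-V(m)}\ge c\,\varepsilon_n\Lambda_n\Big)\ge\frac14,$$
*and $(\hat x_R-x_n)/(x_n-V(m))=O_P(\varepsilon_n\Lambda_n)$ uniformly in $F\in\mathcal F(I)$.*

### 2.3. The range of the index

Now fix $R\ge2$ and allow any real $\gamma$. For $1\le i\le R$ put
$$p_i(j)=\frac{(j)_i(k-j)}{(k)_{i+1}},\qquad \hat S_i=\sum_{j=1}^{k-1}p_i(j)(Y_j-Y_{j+1}).$$
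The coefficient of $Y_j$ in $\hat S_i$ is a polynomial in $j$ of exact degree $i$. Hence $(\beta_0,\hat S_1,\dots,\hat S_R)$ is an invertible linear function of $(\beta_0,\dots,\beta_R)$. Let
$$S_i(g)=\int_{1/k}^\infty(1-e^{-u})^ie^{-u}u^{-g-1}\,du,$$
and let $\tilde\gamma_R$ be the solution $g$ of
$$S_{R-1}(g)/S_R(g)=\hat S_{R-1}/\hat S_R .$$
Apart from the truncation of the integral at $1/k$, this is a trimmed L-moment estimator. The truncation keeps it meaningful where the trimmed moments are infinite. Define
$$\psi_k(\gamma)=\begin{cases}k^{-1/2},&\gamma<R-3/2,\\ (k^{-1}\log k)^{1/2},&\gamma=R-3/2,\\ k^{\gamma-R+1},&R-3/2<\gamma<R-1,\\ (\log k)^{-2},&\gamma=R-1,\\ (\log k)^{-1},&R-1<\gamma\le R,\\ 1,&\gamma>R.\end{cases}$$

**Theorem 2.4.** *Fix $R\ge2$ and $\gamma\in\mathbb R$, and let $k\to\infty$.*

1. *Let $0<\delta_k=o(\psi_k(\gamma))$, and let $\mathcal G_k$ consist of the GEV distributions with index $\gamma$ or $\gamma+\delta_k$ and arbitrary location and scale. For any block sizes,*
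$$\liminf_{k\to\infty}\ \inf_{\hat\gamma\in\mathcal E_R}\ \sup_{F\in\mathcal G_k}P_F\big(|\hat\gamma-\gamma(F)|\ge\delta_k/2\big)\ge\frac12 .$$
2. *Let $\gamma\le R$ and $\sqrt k\,m^\rho=O(1)$. For any sequence of distributions satisfying Condition 2.1 with indices $\gamma_k=\gamma+O(\psi_k(\gamma))$,*
$$\tilde\gamma_R-\gamma_k=O_P(\psi_k(\gamma)).$$

**Remark 2.3.** For $\gamma>R$, the sequence $\delta_k$ may tend to zero arbitrarily slowly. So no estimator in $\mathcal E_R$ is consistent uniformly over the GEV distributions with index near $\gamma$.

## 3. Comparison with the POT method and with other BM estimators

**The complete sample.** The proof of Theorem 2.2 also shows that no function of the $n$ original observations has error of smaller order than $n^{\rho/(1-2\rho)}$ on $\mathcal F(I)$. For $\rho\in[-1,0)$ this is the familiar rate of POT estimators [see Bücher and Zhou (2021)]. Under the conditions of Theorem 2.2 there are three regimes.

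| Block size | Best error in $\mathcal E_R$ | Source of the loss in rate |
|---|---|---|
| $m\ge m_*$ | $k^{-1/2}$ | taking maxima |
| $m_*/R^2\le m\le m_*$ | $n^{\rho/(1-2\rho)}$ | no loss |
| $m\le m_*/R^2$ | $(mR^2)^\rho$ | taking moments |

For fixed $R$, the optimal rate therefore requires $m\asymp m_*$, which is the block size at which Ferreira and de Haan compare mean square errors. With shorter blocks, the least number of moments that restores this rate has order
$$R\asymp(m_*/m)^{1/2}.$$
For example, let $\rho=-1$ and $m=n^{1/5}$. Any fixed number of moments leaves an error of order $n^{-1/5}$. Order $n^{1/15}$ moments are necessary and sufficient for the error $n^{-1/3}$.

**Moments of high order.** If only $\beta_{R-2},\beta_{R-1},\beta_R$ are used, as with the LH moments of Wang (1997), the spacings receive the weights $s(1-s)^{R-1}$ and $s(1-s)^R$. These concentrate on exceedance probabilities $s$ of order $1/R$, which corresponds to block size $mR$. The weights $P_i$ use cancellation among the moments to concentrate on $s$ of order $\nu^{-2}$, and $\nu$ can be of order $R$.

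**Heavy tails.** With long blocks, maximum likelihood has error of order $k^{-1/2}$ for every $\gamma>-1/2$ [Dombry and Ferreira (2019)]. The slower rates in Theorem 2.4 are therefore caused by the reduction to moments. For $R=2$ the loss starts exactly at $\gamma=1/2$, with a factor $\sqrt{\log k}$.

All these statements concern rates, uniformly over a class. They do not identify optimal constants, and they do not exclude bias correction in narrower models where the shape of $A$ is prescribed. The estimator $\hat\gamma_R$ uses $\rho$ and $I$. We have not treated short blocks and $\gamma\ge1/2$ simultaneously.

## 4. Proofs

The letter $c$ denotes positive constants that may change from line to line. They do not depend on $m$, $k$, $\delta$ or $R$, except where $R$ is fixed. We write $d(\cdot,\cdot)$ for the total variation distance between the laws of two random elements, and
$$s=s(u)=1-e^{-u},\qquad\partial=u\,\frac d{du}.$$

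Let $T_1<\dots<T_k$ be the order statistics of $k$ standard exponential variables. Then $N_u=\#\{j:T_j\le u\}$ is binomial with parameters $k$ and $s$, and we may take
$$Y_j=Q(T_j),\qquad Q(u)=V(m/u).$$
Conversely, every $C^2$ function $Q$ on $(0,\infty)$ with $Q'<0$ defines a distribution $F$ in this way. Differentiation gives
$$A(m/u)=-\gamma(F)-\partial\log(-\partial Q)(u).\tag{2}$$

Under Condition 2.1, integration of (2) shows that, after a change of scale,
$$-Q'(u)=u^{-\gamma-1}\ell(u),\qquad \ell\asymp1,\qquad|\ell(u)-1|\le c\,(u/m)^{|\rho|}\tag{3}$$
for $u\le m$. In the upper bounds we have $P(T_k>m)\le ke^{-m}\to0$, and the errors to be bounded are scale invariant. There we may thus assume (3) for all $u>0$.

For any function $p$ with $p(0)=p(k)=0$,
$$\sum_{j=1}^{k-1}p(j)(Y_j-Y_{j+1})=\int_0^\infty p(N_u)\,|Q'(u)|\,du.\tag{4}$$
If $\varphi$ is an increasing $C^1$ bijection of $(0,\infty)$, then applying $\varphi^{-1}$ and using the Hellinger distance gives
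$$d\big((\varphi(T_j))_j,(T_j)_j\big)^2\le k\int_0^\infty\big(\sqrt{\varphi'(u)}\,e^{-\varphi(u)/2}-e^{-u/2}\big)^2du.\tag{5}$$

Three lemmas are needed. Let $\mathcal P_R$ be the space of polynomials of degree at most $R$. For $\alpha>0$, $p\in\mathcal P_R$ and a linear functional $v$ on $\mathcal P_R$, put
$$\|p\|_\alpha=\max_{0\le s\le1}\frac{|p(s)|}{(1+R^2s)^\alpha},\qquad\|v\|^*_\alpha=\sup_{\|p\|_\alpha\le1}|v(p)|.$$
Given an integer $\lambda\ge1$, let $L=\lambda R$, $a_l=\sin^2(\pi l/(2L))$ and $I_l=[a_{l-1},a_l]$ for $1\le l\le L$. Let $J_l$ be the middle third of $I_l$. We have $|I_l|\ge L^{-2}$ and $a_l\le cl^2/R^2$. Treating $s\le1/2$ and $s>1/2$ separately, we get
$$\frac1{3L^2}\le s\le u\le\frac s{1-s}\le\frac{c\,l^4}{R^2}\qquad\text{for }s\in J_l.\tag{6}$$

**Lemma 4.1.** *For each $\alpha>0$ there are $\lambda$ and $c$, depending only on $\alpha$, such that the following holds. If $\mu_l$ is any probability measure on $I_l$, $1\le l\le L$, then every linear functional $v$ on $\mathcal P_R$ can be written as*
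$$v(p)=\sum_{l=1}^Lz_l\int p\,d\mu_l\qquad\text{with}\qquad\sum_{l=1}^Ll^{2\alpha}|z_l|\le c\,\|v\|_\alpha^* .$$

*Proof.* Let $t(\theta)=p(\sin^2(\theta/2))$, a trigonometric polynomial of degree at most $R$. The weight $\omega(\theta)=(1+R^2\sin^2(\theta/2))^\alpha$ satisfies
$$\omega(\theta+\theta')\le\omega(\theta)(1+R|\theta'|)^{2\alpha}.$$
Take a Schwartz function $g$ whose Fourier transform equals one on $[-1,1]$. Then $t$ is its own convolution with $Rg(R\,\cdot)$. Differentiating the kernel gives
$$|t'(\theta)|\le R\,\omega(\theta)\|p\|_\alpha\int(1+|y|)^{2\alpha}|g'(y)|\,dy .$$
For large $\lambda$ it follows that $|t(\theta')-t(\theta)|\le\frac12\omega(\theta)\|p\|_\alpha$ whenever $|\theta'-\theta|\le\pi/L$.

Choose $\theta\in[0,\pi]$ with $|t(\theta)|=\omega(\theta)\|p\|_\alpha$, and $l$ with $\sin^2(\theta/2)\in I_l$. Then
$$\Big|\int p\,d\mu_l\Big|\ge\tfrac12\omega(\theta)\|p\|_\alpha,\qquad\omega(\theta)\ge\{1+(l-1)^2/\lambda^2\}^\alpha\ge c\,l^{2\alpha}.$$
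Hence $\|p\|_\alpha\le c\max_ll^{-2\alpha}|\int p\,d\mu_l|$. The lemma is the dual statement, by the Hahn–Banach theorem. $\square$

We identify the sample moments with the random functional
$$B(p)=\sum_{j=1}^kp(j/k)Y_j,\qquad p\in\mathcal P_R.$$
The next lemma bounds the effect of a translation on its law, uniformly in the dimension.

**Lemma 4.2.** *Let $Q$ be $C^3$, with $w=-1/Q'>0$ and $|\partial\log w|,|\partial^2\log w|\le G$. Put $\tau=R^{-2}$, $K=k\tau$ and $\alpha_1=2G+4$. There are $K_0$ and $c$, depending only on $G$, such that for $K\ge K_0$ and every linear functional $v$,*
$$d(B+v,B)\le c\,\frac{w(\tau)}{\tau\sqrt K}\,\|v\|^*_{\alpha_1}.$$

*Proof.* Use the intervals of Lemma 4.1 for $\alpha_1$, and put $h=\lfloor k/(12L^2)\rfloor\asymp K$. For each $l$ choose integers $j_i=j_0+ih$, $i=0,\dots,3$, with $j_i/k\in J_l$. We shall move $Y_{j_1},\dots,Y_{j_2}$ rigidly, keep $Y_{j_0}$ and $Y_{j_3}$ fixed, and interpolate linearly in between. Accordingly, put
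$$\pi_j=\begin{cases}(Y_{j_0}-Y_j)/(Y_{j_0}-Y_{j_1}),&j_0<j<j_1,\\ 1,&j_1\le j\le j_2,\\ (Y_j-Y_{j_3})/(Y_{j_2}-Y_{j_3}),&j_2<j<j_3.\end{cases}$$

Let $\mathcal H$ be generated by the following variables, for all $L$ groups: the $\pi_j$, the differences $Y_j-Y_{j_1}$ for $j_1\le j\le j_2$, and the order statistics that lie outside all the open ranges $(j_0,j_3)$. Given $\mathcal H$, the $l$th group has one free coordinate $X_l=Y_{j_1}$, and $Y_j-\pi_jX_l$ is $\mathcal H$-measurable for $j_0<j<j_3$.

Let $f$ be the density of a block maximum. A change of variables in the joint density $k!\prod f(y_j)$ shows that the $X_l$ are conditionally independent, with densities proportional to
$$(Y_{j_0}-Y_{j_1})^{h-1}(Y_{j_2}-Y_{j_3})^{h-1}\prod_{j_0<j<j_3}f(Y_j).$$
For $h\ge4$ this function of $X_l$ is $C^2$, and it vanishes with its derivative at both ends of its interval. Its Fisher information for translation is therefore
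$$\mathcal I_l=E\Big[\frac{h-1}{(Y_{j_0}-Y_{j_1})^2}+\frac{h-1}{(Y_{j_2}-Y_{j_3})^2}-\sum_{j_0<j<j_3}\pi_j^2(\log f)''(Y_j)\ \Big|\ \mathcal H\Big].$$

Since $f(Q(u))=e^{-u}w(u)$, we have
$$|(\log f)''(Q(u))|=|w(w''-w')|\le c\,w^2(1+u)/u^2 .$$
Let $\Omega$ be the largest of
$$1,\quad T_{j_3}/\tau,\quad\tau/T_{j_0},\quad\tau/(T_{j_1}-T_{j_0}),\quad\tau/(T_{j_3}-T_{j_2}).$$
On $[T_{j_0},T_{j_3}]$ we have $w\le w(\tau)\Omega^G$. Hence both gaps $Y_{j_0}-Y_{j_1}$ and $Y_{j_2}-Y_{j_3}$ are at least $\tau/\{w(\tau)\Omega^{G+1}\}$, and
$$E\mathcal I_l\le c\,h\,(w(\tau)/\tau)^2E\Omega^{2G+3}.$$

By Rényi's representation, $T_j=\sum_{i\le j}E_i/(k-i+1)$ with independent standard exponential $E_i$. Thus each of $kT_{j_0}$, $k(T_{j_1}-T_{j_0})$ and $k(T_{j_3}-T_{j_2})$ is at least a sum of $h$ of the $E_i$. Also $T_{j_3}\le(E_1+\dots+E_{j_3})/(k-j_3)$. For large $K_0$, these facts and (6) give $E\Omega^{2G+3}\le c\,l^{8G+12}$. Consequently,
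$$E\sqrt{\mathcal I_l}\le c\sqrt h\,(w(\tau)/\tau)\,l^{4G+6}.\tag{7}$$

Put $n_l=\sum\pi_j\ge h$, the sum being over the $l$th group, and let $\mu_l$ give mass $\pi_j/n_l$ to $j/k$. These objects are $\mathcal H$-measurable, and so is
$$B(p)-\sum_ln_lX_l\int p\,d\mu_l.$$
Conditionally on $\mathcal H$, represent $v$ by Lemma 4.1. Adding $v$ to $B$ then amounts to adding $z_l/n_l$ to each $X_l$, where $|z_l|\le c\,l^{-2\alpha_1}\|v\|^*_{\alpha_1}$. A translation by $t$ changes the conditional law of $X_l$ by at most $|t|\sqrt{\mathcal I_l}$ in total variation. Hence
$$d(B+v,B)\le\frac ch\,\|v\|^*_{\alpha_1}\sum_ll^{-2\alpha_1}E\sqrt{\mathcal I_l},$$
and (7) completes the proof. $\square$

**Lemma 4.3.** *Fix $i\ge1$ and $\gamma\in\mathbb R$. Let $e_i$ be $k^{-1/2}$, $(k^{-1}\log k)^{1/2}$ or $k^{\gamma-i}$, according as $\gamma$ is smaller than, equal to or larger than $i-1/2$. For deterministic functions with $|\omega_k(u)|\le c(1+u)$,*
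$$\int_{1/k}^\infty\{p_i(N_u)-s^i(1-s)\}\,\omega_k(u)u^{-\gamma-1}du=O_P(e_i).$$
*Moreover, for fixed $j$, the integral of $p_i(N_u)u^{-\gamma-1}$ over $(0,T_j\vee k^{-1})$ is $O_P(k^{\gamma-i})$.*

*Proof.* Since $Ep_i(N_u)=s^i(1-s)$, the first integral is centred. Replacing one of the unordered exponential variables, $T$, by an independent copy $T'$ changes $N_u$ by one for $u$ between $T$ and $T'$. We have
$$|p_i(j+1)-p_i(j)|\le c\,k^{-1}\{(j+1)/k\}^{i-1}.$$
For $u\ge1/k$, with $j$ the count of the other $k-1$ variables, the right side has $L^2$ norm at most $c\,k^{-1}s^{i-1}$. By the Minkowski and Efron–Stein inequalities, the variance is at most
$$\frac ck\,E\Big(\int_{T\vee k^{-1}}^1s^{i-1}(1+u)u^{-\gamma-1}du\Big)^2 .$$
The event $T>1$ contributes $O(1/k)$. On $T\le1$ the inner integrand is of order $u^{i-2-\gamma}$, and integration gives $O(e_i^2)$ in all three cases.

For the second claim, the integrand vanishes below $T_1$. On the rest of the range, $N_u$, $ku$ and $1/(ku)$ are all $O_P(1)$. $\square$

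**Proof of Theorem 2.1.** Put $\tau=R^{-2}$, $K=k\tau$ and $x=u/\tau$. Fix $\eta>0$ with $\gamma+\eta<1/2$, and define
$$G=|\gamma|+2,\quad\alpha_1=2G+4,\quad\alpha_2=\alpha_1+1,\quad H=\alpha_2+|\gamma|+1,\quad\alpha_3=6+2(|\gamma|+\eta+H).$$

*Step 1: the two distributions.* Let $F_0$ correspond to $Q_0(u)=u^{-\gamma}/\gamma$. Take a smooth function $\chi:(0,\infty)\to[0,1]$ equal to one on $(0,1/2]$ and to zero on $[1,\infty)$. Put
$$q_0(u)=Q_0(u)\big(x^{-\delta\chi(x)}-1\big).\tag{8}$$
For $\delta\le\eta/2$ and $0\le i\le3$,
$$|\partial^iq_0(u)|\le c\,\delta u^{-\gamma}x^{-\eta}1_{\{x\le1\}}.$$
The functional $v_0(p)=\int p(s)q_0(u)e^{-u}du$ therefore has $\|v_0\|^*_{\alpha_3}\le c\,\delta\tau^{1-\gamma}$.

Apply Lemma 4.1 with $\alpha_3$ to $v_0$. Choose measures $\mu_l$ with smooth densities $b_l$ supported in $J_l$ and satisfying $|b_l^{(i)}|\le c\tau^{-1-i}$ for $i\le3$. With the resulting coefficients, set
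$$q(u)=q_0(u)-\sum_lz_lb_l(s),\qquad Q_1=Q_0+q .$$
Then
$$\int_0^\infty p(s)q(u)e^{-u}du=0\qquad\text{for all }p\in\mathcal P_R.\tag{9}$$
By (6), $1/c\le x\le cl^4$ when $s\in J_l$. So $|\partial^i\{z_lb_l(s)\}|\le c\,\delta\tau^{-\gamma}l^{12-2\alpha_3}$ for $i\le3$. The $J_l$ are disjoint, and the choice of $\alpha_3$ gives
$$|\partial^iq(u)|\le c\,\delta u^{-\gamma}x^{-\eta}(1+x)^{-H},\qquad u>0,\quad 0\le i\le3.\tag{10}$$

There is a constant $x_0\in(0,1)$ such that $Q_1(u)=Q_0(u)x^{-\delta}$ for $x\le x_0$. Write $-\partial Q_1=u^{-\gamma}(1+r)$. For $x\le x_0$ we have $1+r=(1+\delta/\gamma)x^{-\delta}$. For $x\ge x_0$, (10) gives $|\partial^ir|\le c\delta$ for $i\le2$.

Thus $Q_1'<0$ for small $\delta$, and $Q_1$ defines a distribution $F_1$ with index $\gamma+\delta$. By (2), its function $A$ is
$$A(m/u)=-\delta-\partial\log(1+r)(u).$$
This vanishes for $x\le x_0$ and is $O(\delta)$ elsewhere, which proves part 1.

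The same bounds show that $Q_0$ and $Q_1$ satisfy the assumptions of Lemma 4.2, with $w(\tau)\asymp\tau^{1+\gamma}$. Let $B_0$ and $B_1$ be their functionals, built from the same $T_j$, and put $\sigma=\sqrt K\,\tau^{-\gamma}$. Then
$$d(B_i+v,B_i)\le c\,\|v\|^*_{\alpha_1}/\sigma,\qquad i=0,1.\tag{11}$$

*Step 2: the coupling error.* Let $\Delta=B_1-B_0$, so that $\Delta(p)=\sum_jp(j/k)q(T_j)$. Given that one of the unordered exponential variables equals $u$, its rank is $1+\mathrm{Bin}(k-1,s)$. The conditional mean of $p(\mathrm{rank}/k)$ is therefore a polynomial in $s$ of degree at most $R$. By (9), $E\Delta=0$. This gives the equality of the means, and also
$$\|\Delta\|^*_{\alpha_2}\le\sum_j(1+j/K)^{\alpha_2}|q(T_j)-Eq(T_j)|.$$

Let primes on $T_j$ and $N_u$ denote an independent copy of the sample. Then $E|q(T_j)-Eq(T_j)|\le E|q(T_j)-q(T_j')|$. The indices $j$ for which $u$ lies between $T_j$ and $T_j'$ are those with $N_u\wedge N_u'<j\le N_u\vee N_u'$. Hence
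$$E\|\Delta\|^*_{\alpha_2}\le\int_0^\infty|q'(u)|\,E\Big[|N_u-N_u'|\Big(1+\frac{N_u+N_u'}K\Big)^{\alpha_2}\Big]du .$$
By the Cauchy–Schwarz inequality and the binomial moment bounds, the expectation is at most $c\sqrt{ku}\,(1+x)^{\alpha_2}$. With (10) we obtain
$$E\|\Delta\|^*_{\alpha_2}\le c\,\delta\sigma\int_0^\infty x^{-\gamma-\eta-1/2}(1+x)^{\alpha_2-H}dx\le c\,\delta\sigma.\tag{12}$$
The integral converges at zero because $\gamma+\eta<1/2$.

*Step 3: smoothing.* Take the points $a_l$ of Lemma 4.1 for $\alpha_2$. Let $\xi_l$ be independent uniform variables on $[0,1]$, independent of the sample, and put
$$W(p)=\sigma\sqrt\delta\,\sum_ll^{-2\alpha_2}\xi_l\,p(a_l).$$
Then $\|W\|^*_{\alpha_1}\le c\,\sigma\sqrt\delta\sum_ll^{-2}$, so (11) gives $d(B_i+W,B_i)\le c\sqrt\delta$.

Represent a fixed functional $v$ by Lemma 4.1, with point masses at the $a_l$. Adding $v$ to $W$ translates $\xi_l$ by $z_ll^{2\alpha_2}/(\sigma\sqrt\delta)$. Therefore
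$$d(W+v,W)\le c\,\|v\|^*_{\alpha_2}/(\sigma\sqrt\delta).$$
Conditioning on the sample and using (12), we get $d(B_0+W,B_1+W)\le c\sqrt\delta$. The triangle inequality gives $d(B_0,B_1)\le c\sqrt\delta$. $\square$

**Proof of Theorem 2.2.** *Lower bound.* Fix $\gamma\ne0$ in the interior of $I$. Put $\tau=m/m_R$, $x=u/\tau$ and $\delta=c_1\varepsilon_n$, with $c_1$ small. It suffices to find two members of $\mathcal F(I)$, with indices $\gamma$ and $\gamma+\delta$, under which the moment vectors are at distance at most $1/2$. One of them is always given by $Q_0(u)=u^{-\gamma}/\gamma$.

(a) Suppose $mR^2\le m_*$. Then $k/R^2\ge n/m_*\to\infty$, and Theorem 2.1 applies. Since $\varepsilon_n=(mR^2)^\rho$, part 1 shows that $F_1\in\mathcal F(I)$ for small $c_1$ and large $n$. By part 2, the distance tends to zero.

(b) Suppose $m<m_*<mR^2$. Take $Q_1=Q_0+q_0$, with $q_0$ as in (8) for the present $\tau$. As in Step 1, $|A|\le c\delta$ and $A(t)=0$ for $t\ge2m_*$. So $F_1\in\mathcal F(I)$ for small $c_1$ and large $n$.

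Here $Q_1=Q_0\circ\varphi$ with $\varphi(u)=ux^{\delta\chi(x)/\gamma}$. For small $\delta$, the integrand in (5) is at most $c\,\delta^2x^{-1/2}1_{\{x\le1\}}$. The squared distance between the two samples of maxima is thus at most $ck\delta^2\tau=cc_1^2$. This argument also applies with $m=1$, which gives the bound for the complete sample quoted in Section 3.

(c) Suppose $m\ge m_*$, so that $\tau=1$. Take $Q_1=Q_0\circ\varphi$ with $\varphi(u)=u^{1+\delta/\gamma}$. This is a GEV distribution, and the right side of (5) is at most $ck\delta^2=cc_1^2$.

*Upper bound.* Now put $\tau=\nu^{-2}\asymp m/m_R$ and $x=u/\tau$. Then $k\tau\to\infty$ and
$$(k\tau)^{-1/2}+(\tau/m)^{|\rho|}\asymp\varepsilon_n .$$
We have $0\le\Phi(s)\le\min(1,\tau/s)$, and $\Phi(s)\ge4/\pi^2$ for $s\le\tau$. Markov's inequality for polynomials gives $|\Phi'|\le2/\tau$ on $[0,1]$. Also $1+x\le(1+u)(1+s/\tau)$, and powers of $1+u$ are absorbed by any positive power of $1-s=e^{-u}$. Hence
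$$P_i(s)\le c\,u^i(1+x)^{-\kappa},\qquad|P_i'(s)|\le c\,\tau^{i-1}(1+s/\tau)^{3-\kappa},\qquad i=0,1,2.\tag{13}$$
In particular $M_i(g)\asymp\tau^{i-g}$ for $i=1,2$, uniformly in $g\in I$.

Apply the mean value theorem separately on $\{N_u\ge ks/2\}$ and on its complement, which has probability at most $e^{-ks/8}$. By the Cauchy–Schwarz inequality and $ks\ge s/\tau$,
$$\begin{aligned}E|P_i(N_u/k)-P_i(s)|&\le c\,\tau^{i-1}\sqrt{s(1-s)/k}\,\big\{(1+s/\tau)^{3-\kappa}+e^{-ks/16}\big\}\\&\le c\,\tau^{i-1}\sqrt{u/k}\,(1+x)^{3-\kappa}.\end{aligned}\tag{14}$$
Now use (3) and (4). We bound the random error by (14), which is integrable against $u^{-\gamma-1}$ because $\gamma<1/2$, and the error due to $\ell-1$ by (13). For $i=1,2$ this gives
$$E|\hat M_i-M_i(\gamma)|\le c\,\tau^{i-\gamma}\big\{(k\tau)^{-1/2}+(\tau/m)^{|\rho|}\big\}\le c\,\tau^{i-\gamma}\varepsilon_n.\tag{15}$$

Finally, with $s'=s(u')$,
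$$\frac d{dg}\log\frac{M_1}{M_2}=\frac1{2M_1M_2}\iint(s-s')\log(u/u')\,P_1(s)P_1(s')(uu')^{-g-1}du\,du'.\tag{16}$$
The integrand is nonnegative. The rectangle $[\tau/8,\tau/4]\times[\tau/2,\tau]$ contributes at least $c\,\tau^{3-2g}$ to the integral. Thus (16) is bounded away from zero, uniformly in $\nu$ and $g\in I$. Together with (15), this proves part 2. $\square$

**Proof of Theorem 2.3.** In each of the cases (a)–(c), with $\tau=m/m_R$, we have $u_n/\tau\sim m_Rp_n\to0$. Therefore
$$Q_1(u_n)=Q_0(u_n)(\tau/u_n)^\delta=Q_0(u_n)\{1+\delta\Lambda_n(1+o(1))\}.$$
Since $\gamma>0$, $Q_0(u_n)\to\infty$, while $V(m)=Q_i(1)$ stays bounded for both distributions. The lower bound follows from the same two-point argument.

For the upper bound take $\tau=\nu^{-2}$ and $y=\tau/u_n$, so that $\log y\sim\Lambda_n$. Summation by parts gives
$$\hat M_0+Q(\tau)=\int_0^\infty\big\{P_0(N_u/k)-1_{\{u<\tau\}}\big\}|Q'(u)|\,du .$$
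By (13), $|P_0(s)-1_{\{u<\tau\}}|\le c\,x(1+x)^{-\kappa}$. The proof of (15) then yields
$$\hat M_0+Q(\tau)=M_0(\gamma;\tau)+O_P(\tau^{-\gamma}\varepsilon_n).$$

The functions $\tau^gM_0(g;\tau)$ and $\tau^{g-1}M_1(g)$, and their derivatives in $g$, are uniformly bounded on $I$. The second function is bounded away from zero. Moreover,
$$\tau^gM_0(g;u_n)=\tau^gM_0(g;\tau)+(y^g-1)/g .$$
Using (15), Theorem 2.2 and $\varepsilon_n\log y\to0$, we get
$$\hat x_R-Q(\tau)=\tau^{-\gamma}\Big\{\frac{y^\gamma-1}\gamma+O_P(\varepsilon_ny^\gamma\log y)\Big\}.$$
By (3), $x_n-Q(\tau)=\tau^{-\gamma}\gamma^{-1}(y^\gamma-1)(1+O(\varepsilon_n))$ and $x_n-V(m)\asymp\tau^{-\gamma}y^\gamma$. This proves the upper bound. $\square$

**Proof of Theorem 2.4.** *Upper bound.* Since $\gamma_k-\gamma=O(1/\log k)$, the factor $u^{\gamma-\gamma_k}$ is at most $c(1+u)$ for $u\ge1/k$, and is $O_P(1)$ on $[T_1,1/k]$. By (3), (4) and Lemma 4.3,
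$$\hat S_i=S_i(\gamma_k)\{1+O(k^{-1/2})\}+O_P(e_i).\tag{17}$$
Here $S_i(\gamma_k)$ has order $1$, $\log k$ or $k^{\gamma-i}$, according as $\gamma<i$, $\gamma=i$ or $\gamma>i$. In the last case $\hat S_i\ge p_i(i)(Y_i-Y_{i+1})$, so $k^{i-\gamma}\hat S_i$ is bounded away from zero in probability.

Put $\vartheta=\log(S_{R-1}/S_R)$, which is strictly increasing by the argument of (16). Let $\mathcal D=\log(\hat S_{R-1}/\hat S_R)-\vartheta(\gamma_k)$. The derivative $\vartheta'(g)$ is the difference of the means of $\log(1/u)$ under the normalized integrands of $S_{R-1}(g)$ and $S_R(g)$. Four cases arise.

- If $\gamma<R-1$, then $\mathcal D=O_P(e_{R-1})=O_P(\psi_k)$. Near $\gamma$, $\vartheta'$ converges uniformly to a positive continuous function.
- If $\gamma=R-1$, then $\mathcal D=O_P(1/\log k)$. For $|g-\gamma|\le1/\log k$, the first mean is at least $c\log k$ and the second is bounded.
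- If $R-1<\gamma<R$, then $\mathcal D=O_P(1)$, and $\vartheta'=\log k+O(1)$ near $\gamma$.
- If $\gamma=R$, then $\mathcal D=O_P(1)$ and, locally uniformly in $t$,
$$\vartheta\Big(R+\frac t{\log k}\Big)-\log\frac k{\log k}\to\log\frac t{1-e^{-t}}.$$
The limit increases from $-\infty$ to $\infty$.

In each case, inverting $\vartheta$ gives $\tilde\gamma_R-\gamma_k=O_P(\psi_k)$.

*Lower bound.* Write $\delta=\delta_k$ and $\gamma'=\gamma+\delta$. If $\gamma<R-3/2$, then $\delta=o(k^{-1/2})$, and even the complete samples of maxima are asymptotically indistinguishable. For $\gamma\ne0$ this is case (c) above. For $\gamma=0$ it follows because the GEV family is differentiable in quadratic mean at every index above $-1/2$ [Dombry and Ferreira (2019), Proposition 4.1].

From now on let $\gamma\ge R-3/2$. We compare
$$Y_j=T_j^{-\gamma}/\gamma\qquad\text{and}\qquad Y_j'=\varphi(T_j)^{-\gamma'}/\gamma',$$
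and a prime on a statistic refers to the second sample. We take $\varphi(u)=u$, except when $\gamma=R-3/2$, which is treated in Step 4.

*Step 1: removing location and scale.* Let $Z=(k^i\hat S_i/\hat S_R)_{1\le i<R}$. Replace $Y_j$ by $\mu+e^\zeta Y_j$, where $\zeta$ and $\mu$ are independent of each other and of the sample, and uniform on $[-t_1,t_1]$ and $[-t_2,t_2]$. The moments are then a one-to-one function of
$$(Z,\ \zeta+\log\hat S_R,\ \mu+e^\zeta\beta_0).$$
For fixed $k$, the distance of this vector from $(Z,\zeta,\mu)$ tends to zero as first $t_2\to\infty$ and then $t_1\to\infty$. The same holds for the second sample. It is therefore enough to prove that $d(Z,Z')\to0$.

*Step 2: conditioning on all but the largest maxima.* Let $S_i^\circ$ be the part of the sum $\hat S_i$ with $j\ge R$, and note that $S_R^\circ=\hat S_R$. Put
$$U=Y_R/\hat S_R,\qquad G_i=k^iS_i^\circ/Y_R,\qquad\xi_i=k^i\sum_{j<R}p_i(j)(Y_j-Y_{j+1})/Y_R .$$
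Then $Z_i=U(\xi_i+G_i)$ for $i<R$, and $U$ and the $G_i$ are functions of $T_R,\dots,T_k$.

Given these variables, $(T_j/T_R)_{j<R}$ is an ordered sample from the density proportional to $e^{-T_Ry}$ on $(0,1)$, which tends to the uniform density. The matrix $(k^ip_i(j))_{i,j<R}$ converges to the invertible triangular matrix $((j)_i)$. So the conditional laws of $\xi$ and $\xi'$ converge in total variation, in probability, to the same absolutely continuous law on $\mathbb R^{R-1}$.

Translations and dilations act continuously on $L^1$. Hence $d(Z,Z')\to0$ will follow from
$$U'/U\to^P1,\qquad(U'/U)G_i'-G_i\to^P0\quad(1\le i<R).\tag{18}$$

*Step 3: proof of (18) for $\gamma>R-3/2$.* By Daniels' theorem [see Shorack and Wellner (1986)], both $\sup_uN_u/(ks)$ and $\sup_u(k-N_u)/(k(1-s))$ are $O_P(1)$. Thus, uniformly in $u$,
$$p_i(N_u)\le O_P(1)\,s^i(1-s).\tag{19}$$
By (4),
$$S_i^\circ=\int_{T_R}^\infty p_i(N_u)u^{-\gamma-1}du,\qquad G_i=\gamma\int_1^\infty k^ip_i(N_{yT_R})\,y^{-\gamma-1}dy .$$
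If $i<\gamma$, then (19) shows that $G_i$ and its derivative with respect to the index are $O_P(1)$, uniformly near $\gamma$. Hence $G_i'-G_i\to^P0$.

If $\gamma>R$, this includes $i=R$. The term $j=R$ keeps $G_R$ away from zero in probability, and $U=k^R/G_R$. So (18) holds.

If $\gamma\le R$, then $\delta\log k\to0$, while $\max_j|\log T_j|=O_P(\log k)$. Thus $Y_R'/Y_R$ and all the ratios of corresponding spacings tend to one uniformly, in probability. This gives $U'/U\to^P1$, and the second part of (18) for every $i<\gamma$.

Only the case $i=R-1\ge\gamma$ remains. There $\hat S_R$ is bounded away from zero and infinity in probability, by (17), and $Y_R$ has exact order $k^\gamma$. So the remaining assertion is
$$\Xi:=(S_{R-1}^{\circ\prime}-S_{R-1}^\circ)\hat S_R-S_{R-1}^\circ(\hat S_R'-\hat S_R)=o_P(k^{\gamma-R+1}).\tag{20}$$
Differentiating the integral for $S_i^\circ$ with respect to the index and using (19), we find
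$$\Xi=O_P(\delta)\quad\text{if }\gamma<R-1,\qquad\Xi=O_P(\delta\log^2k)\quad\text{if }\gamma=R-1 .$$
This proves (20) for $R-3/2<\gamma\le R-1$.

*Step 4: the case $\gamma=R-3/2$.* Now $\delta=o((k^{-1}\log k)^{1/2})$, and (20) requires $\Xi=o_P(k^{-1/2})$. We cancel the main term of $\Xi$ by a perturbation that the sample cannot detect.

Let $\chi_0\ge0$ be smooth, supported in $(-1/2,-1/4)$, with integral one. For a number $a=O(\delta/\log k)$, to be chosen below, put
$$\varphi(u)=u\{1+ah(u)\},\qquad h(u)=u^{-1/2}\chi_0(\log u/\log k).$$
Both $ah$ and $a\,\partial h$ are $O(k^{-1/4})$, so $\varphi$ is increasing for large $k$. The right side of (5) is $O(ka^2\log k)=o(1)$. Thus the second sample is within $o(1)$ in total variation of a GEV sample with index $\gamma'$.

With probability tending to one, $\varphi(T_j)=T_j$ for $j\le R$, so Step 2 is unaffected. The ratios of corresponding spacings still tend to one uniformly, so $U'/U\to^P1$ and $G_i'/G_i\to^P1$. Since $G_i=O_P(1)$ for $i\le R-2$, again only (20) needs proof.

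Define $\omega$ by $\varphi(u)^{-\gamma'-1}\varphi'(u)=u^{-\gamma-1}\{1+\omega(u)\}$. For $u\ge1/k$ we have $|\omega(u)|\le c\,k^{-1/4}(1+u)$ and
$$\omega(u)=-\delta\log u+a(\partial h-\gamma h)+O\big(\delta^2(1+u)\log^2u+\delta^2u^{-1}1_{\{k^{-1/2}\le u\le1\}}\big).$$
Between $T_R$ and $1/k$ we have $\omega=o_P(1)$. Lemma 4.3 therefore gives, for $i=R-1,R$,
$$S_i^\circ=S_i(\gamma)+O_P(e_i),\qquad S_i^{\circ\prime}-S_i^\circ=\int_{1/k}^\infty s^i(1-s)u^{-\gamma-1}\omega(u)\,du+o_P(k^{-1/2}).$$

The remainder in the expansion of $\omega$ contributes $O(\delta^2k^{1/4})=o(k^{-1/2})$ to this integral. On the support of $h$, the weight $s^i(1-s)u^{-\gamma-1}$ is $u^{-1/2}(1+O(u))$ for $i=R-1$, and $O(u^{1/2})$ for $i=R$. Also
$$\int_0^\infty u^{-1/2}(\partial h-\gamma h)\,du=-(\gamma+\tfrac12)\log k=-(R-1)\log k .$$
Write $S_i$ and $\dot S_i$ for the values of $S_i(g)$ and its derivative at $g=\gamma$. We obtain
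$$\begin{aligned}S_{R-1}^{\circ\prime}-S_{R-1}^\circ&=\delta\dot S_{R-1}-a(R-1)\log k+o_P(k^{-1/2}),\\ \hat S_R'-\hat S_R&=\delta\dot S_R+o_P(k^{-1/2}).\end{aligned}$$
Choose $a$ so that
$$a(R-1)\log k=\delta\big(\dot S_{R-1}-S_{R-1}\dot S_R/S_R\big).$$
The bracket is bounded, so $a=O(\delta/\log k)$, as required. The main terms in (20) cancel, leaving
$$\Xi=O_P(\delta e_{R-1})+o_P(k^{-1/2})=o_P(k^{-1/2}).\qquad\square$$
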